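# Learning Nash Equilibria in Large Aggregative Markov Games: Arbitrary Transitions and the Cost of Markov Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an aggregative Markov game (AMG), rewards depend on the other agents only through an aggregate of their actions, but transitions may depend on the whole joint action. Existing decentralized algorithms for this model learn (coarse) correlated equilibria. This paper studies Nash equilibria (NE). We consider $S$ states, horizon $T$, and $N$ agents with $A$ consecutive integer actions, who know their own rewards and observe the sum of all actions. We assume that $N$ exceeds a fixed polynomial in $A$, $T$, $1/\epsilon$ and $\ln S$. For every transition kernel, the agents can learn a Markov $\epsilon$-NE in $\exp(\widetilde O(T^3\ln S/\epsilon^2))\ln N$ episodes, coordinating only through the aggregate. They can learn a history-dependent $\epsilon$-NE in $\exp(\widetilde O(T^2\ln S/\epsilon^2))\,\mathrm{poly}(N,T)$ episodes. Both exponents are optimal up to factors polylogarithmic in $AT/\epsilon$, provided that $A\ge3$, $T\ge4$, $\epsilon\le c\sqrt T$ and $S\ge\max\{T,T/\epsilon\}^2$. In particular, Markov NE can take superpolynomially more episodes to learn than history-dependent NE.

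## I. Introduction

Markov games (MGs) [1] describe agents who act repeatedly in a shared, changing environment. Their basic solution concept is the Nash equilibrium, in which the agents randomize independently. With $N$ agents and $A$ actions each, general algorithms learn an NE from a number of episodes proportional to $A^N$ [2]. Exponential growth in $N$ is unavoidable even with one state [3].

For this reason, decentralized learning has concentrated on coarse correlated equilibria (CCE). V-learning finds history-dependent CCE from polynomially many episodes [4], [5], and Markov CCE can also be learned from polynomially many episodes [6]. Both need shared randomness at execution time.

Huang, Mu and Chen [7] and Huang, Mu, Chen and Jia [8] study AMGs, motivated by demand response in power grids. In the model of [8], rewards are aggregative, the aggregate is observed, and the transition kernel is unrestricted. They learn CCE and correlated equilibria. They also point out that value functions need not inherit the aggregative structure, and they leave NE learning under additional assumptions to future work.

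The unrestricted kernel is the obstacle. Methods for static aggregative and anonymous games [9], [10] need payoffs that depend only on the aggregate. Results for large dynamic games usually assume that each agent has little effect on the transitions [11]. In an AMG, the next state can be an arbitrary unknown function of the joint action, and an agent can be irrelevant under one policy profile and decisive under another.

This paper shows that, for large populations with additive aggregation, no assumption on the kernel is needed. It also shows that the cost of learning depends on whether the equilibrium may use memory. The contributions are as follows.

- **Equilibria with few strategic agents.** A large AMG has an $\epsilon$-NE in which, in expectation, only $O(T^2\ln S/\epsilon^2)$ agents ever depart from a myopic policy that does not depend on the kernel. It has a Markov $\epsilon$-NE in which $O(T^3\ln S/\epsilon^2)$ agents do so in expectation at each state.

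- **Decentralized NE learning.** We give an algorithm that finds these equilibria from aggregate feedback. For fixed $A$, $T$ and $\epsilon$, it learns a Markov $\epsilon$-NE of a large AMG in $\mathrm{poly}(S)\ln N$ episodes.

- **The cost of Markov policies.** In the parameter range stated in the abstract, we prove lower bounds that match both exponents up to logarithmic factors. For example, take $A=3$, $\epsilon=1$, $S=T^2$ and $N=T^{11}$. Then history-dependent NE can be learned in $\exp(O(T^2\ln^2T))$ episodes, while Markov NE require $\exp(\Omega(T^3))$. For CCE there is no such gap [4], [6].

The first result builds on the principle that few independent players can be pivotal for a common outcome [12]–[14]. An information-theoretic form of this principle appears in the study of large repeated games [15]. We combine it with a fixed-point argument and use the result to limit what has to be learned. The lower bounds are reductions from the query bounds of Rubinstein [3].

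Section II gives the model. Section III presents the algorithm and its guarantees, Section IV presents the lower bounds, and Section V concludes. Complete proofs are in the appendices.

## II. Preliminaries

**Aggregative Markov game.** There are $N$ agents and $T$ steps. The state space $\mathcal S^t$ at step $t$ has at most $S$ elements, where $S\ge2$. The initial state $s^1$ is fixed, and $\mathcal S^{T+1}$ is a single terminal state. Every agent has the action set $\mathcal A=\{0,\dots,A-1\}$, where $A\ge2$.

For a joint action $\boldsymbol a^t$, put $d^t=\sum_ja_j^t$ and $d^t_{-i}=d^t-a_i^t$. Agent $i$ receives $r_i^t(s^t,a_i^t,d_{-i}^t)\in[0,1]$, and the next state is drawn from $P^t(\cdot\mid s^t,\boldsymbol a^t)$. The functions $r_i^t$ and $P^t$ are otherwise arbitrary. This is the additive model of [8] with a common integer action set.

**Policy and value function.** A *history-dependent policy* of agent $i$ selects actions using the states and aggregates observed so far, its own past actions, and private randomness. A *Markov policy* draws $a_i^t$ afresh from a distribution $\pi_i^t(\cdot\mid s^t)$. Different agents always randomize independently. The expected total reward of agent $i$ under the profile $\boldsymbol\pi$ is $V_i^{\boldsymbol\pi}$.

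**Definition II.1 (NE).** A profile $\boldsymbol\pi$ is an *$\epsilon$-NE* if $V_i^{\pi_i',\pi_{-i}}\le V_i^{\boldsymbol\pi}+\epsilon$ for every $i$ and every history-dependent $\pi_i'$. It is a *Markov $\epsilon$-NE* if, in addition, every $\pi_i$ is Markov.

**Decentralized learning.** Each agent knows the dimensions of the game, its own index and its own reward function. It observes the states and the aggregates. It does not know the kernel or the other rewards. There is no shared randomness and no communication channel other than the aggregate. Agents follow the algorithm during training. We count episodes, including those used for signalling, and we do not bound local computation.

**Notation.** The letters $c$ and $C$ denote positive absolute constants. We write $\iota=\ln(AT/\epsilon)$. The symbols $\widetilde O$ and $\widetilde\Theta$ hide only powers of $\iota$.

## III. Decentralized NE Learning in AMGs

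### A. Algorithmic Design Ideas

The algorithm rests on three observations.

- **Rewards can be decoupled.** If many agents tremble slightly, the law of the aggregate barely changes when a few of them deviate. The agents first compute a myopic equilibrium with trembles, called the *baseline*.
- **Few agents need to leave the baseline.** An agent profits from leaving only by changing the law of future states. A state carries at most $\ln S$ nats, and all agents share this budget.
- **Influential agents can identify themselves.** An agent tests whether a transition is more likely to recur when it repeats its own action. All agents run this test at the same time.

### B. Algorithm Description

The algorithm has two modes. They differ in the *outcome* $y^t$ whose law is learned, in the bound $Y$ on the number of outcomes, and in a sparsity level $k$.

| Mode | $y^t$ | $Y$ | $k$ |
|---|---|---|---|
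| Markov | $s^{t+1}$ | $S$ | $32T^3\ln S/\epsilon^2$ |
| History | $(d^t,s^{t+1})$ | $NAS$ | $2T^2\ln S/\epsilon^2$ |

The other parameters are

$$
\eta=\frac{\epsilon}{24T},\qquad \alpha=\frac{\eta}{4A},\qquad m=\lceil 8k\rceil,\qquad \beta=\frac{\eta}{2ST},\qquad \rho=\frac{\beta}{2T},
$$

$$
\lambda=\frac{\rho^2(\alpha/2)^m}{3m^2Y},\qquad M=\Big\lceil \frac{Cm}{\lambda^{2}}\ln\frac{NAST}{p}\Big\rceil,\qquad N_0=\frac{CA^{12}T^{10}\ln^2S}{\epsilon^8},
$$

where $C$ is sufficiently large and $p$ is the failure probability.

**Choices and controls.** Let $\mu$ be the baseline. A *choice* of agent $i$ is an element $b_i\in\mathcal A\cup\{\circ\}$, where $\circ$ means "draw the action from $\mu_i^t(\cdot\mid s)$". Let $\mathcal B_m$ be the set of choice vectors with at most $m$ entries different from $\circ$.

Write $q^t(\cdot\mid s,\boldsymbol b)$ for the law of the outcome and $r_i^t(s,\boldsymbol b)$ for the expected reward. A *control* is a possibly randomized rule that selects $\boldsymbol b^t\in\mathcal B_m$ from the past choices and outcomes.

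**Signalling.** Suppose that at step 1 each agent plays 1 if it has some private property and 0 otherwise. Then $d^1$ counts the agents with that property. Likewise, one agent can announce an element of $\mathcal A$ while the others play 0. Each operation costs one episode.

---

**Algorithm 1: Committee-Based NE Learning**

1. Compute the baseline $\mu_i$ and the local rewards $\hat r_i$ of Lemma III.2.

2. For $t=1,\dots,T$ and each $s\in\mathcal S^t$:

   a. Under $\hat q^1,\dots,\hat q^{t-1}$, find a control that maximizes the probability of reaching $(t,s)$ through explored states only. If this probability is below $\beta$, *skip* $(t,s)$: set $J^t(s)=\emptyset$ and let $\hat q^t(\cdot\mid s,\cdot)$ be uniform. Otherwise *explore* it by steps b–e.

   b. Run that control until $(t,s)$ has been visited $2M$ times, and group the visits in consecutive pairs. At the first visit of pair $l$, every agent draws from its baseline. At the second, agent $i$ draws a private uniform sign $\zeta_{i,l}$. It repeats its action if $\zeta_{i,l}=1$ and redraws it otherwise. Call the two outcomes $y_l$ and $y_l'$.

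   c. Agent $i$ joins the committee $J^t(s)$ if
   $$\hat I_i:=\frac2M\sum_{l=1}^M\zeta_{i,l}\,\mathbf 1\{y_l=y_l'\}>2\lambda .$$

   d. Count the members and identify them by bisection on their indices. Each member announces its $M$ first-visit actions.

   e. Let $\hat q^t(\cdot\mid s,\boldsymbol b)$ be the empirical law of $y_l$ over those pairs in which every member $j$ with $b_j\ne\circ$ first played $b_j$. If there are no such pairs, use the uniform law.

3. The members of $J=\bigcup_{t,s}J^t(s)$ announce $\hat r_j$. By a common selection rule, they pick an $\epsilon/2$-NE of the game $(\hat q,\hat r)$ among $J$. It has the form in Theorem III.1(i) in history mode and (ii) in Markov mode. All other agents always choose $\circ$.

The algorithm aborts if step b takes more than $8M/\beta$ episodes or a committee has more than $1/\lambda$ members.

---

The estimate $\hat q$ is public. In step a, dynamic programming gives a deterministic Markov maximizer, so the agents can execute it without further coordination.

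### C. Theoretical Results

**1) Equilibria with few strategic agents.** A *reduced game* has choice sets $\mathcal A\cup\{\circ\}$ and an arbitrary kernel for a public outcome that includes the next state. Its rewards $\hat r_i^t(s,b_i)\in[0,1]$ depend only on the state and the agent's own choice, and they are largest at $b_i=\circ$. Agents observe the outcomes and their own choices.

**Theorem III.1 (Sparse equilibria).** *Let $0<\epsilon\le T$. Every reduced game has:*

*(i) an $\epsilon$-NE in which agent $i$ tosses one private coin at the start and, with probability $1-\theta_i$, chooses $\circ$ throughout, where*
$$\sum_i\theta_i\le \frac{T^2\ln S}{2\epsilon^2};$$

*(ii) a Markov $\epsilon$-NE such that, at every $(t,s)$,*
$$\sum_i\big(1-\pi_i^t(\circ\mid s)\big)\le\frac{8T^3\ln S}{\epsilon^2}.$$

**2) Accuracy of the reduced game.** The next two lemmas show that $(\hat q,\hat r)$ approximates the AMG as long as few agents leave the baseline.

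**Lemma III.2 (Baseline).** *Let $N\ge N_0$. In $O(STA\ln(NA))$ episodes, each agent can compute a Markov policy $\mu_i$ with all probabilities at least $\alpha$, and multiples $\hat r_i^t(s,b_i)\in[0,1]$ of $\eta$, such that $\hat r_i^t(s,\circ)=\max_a\hat r_i^t(s,a)$ and*
$$|r_i^t(s,\boldsymbol b)-\hat r_i^t(s,b_i)|\le3\eta\qquad\text{for all }\boldsymbol b\in\mathcal B_m.$$
*These objects do not depend on the kernel.*

**Lemma III.3 (Model accuracy).** *With probability at least $1-p$, Algorithm 1 does not abort, and for every control the laws of $(\boldsymbol b^t,y^t)_{t\le T}$ under $q$ and $\hat q$ are within $\eta$ in total variation.*

**3) Global NE sample complexity.**

**Theorem III.4 (Sample complexity of learning NE).** *Let $0<\epsilon\le T$, $p\in(0,1)$ and $N\ge N_0$. For every AMG, with probability at least $1-p$:*

*(i) in Markov mode, Algorithm 1 outputs a Markov $\epsilon$-NE after at most*
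$$\exp\big(C\iota\,T^3\ln S/\epsilon^2\big)\,\ln(N/p)\quad\text{episodes};$$

*(ii) in history mode, it outputs an $\epsilon$-NE after at most*
$$(NT)^C\exp\big(C\iota\,T^2\ln S/\epsilon^2\big)\,\ln(N/p)\quad\text{episodes}.$$

*Proof sketch:* Under the equilibria of Theorem III.1, more than $m$ agents rarely leave the baseline together, even after a unilateral deviation. Lemmas III.2 and III.3 then show that all relevant values in the AMG and in the reduced game differ by at most $\epsilon/4$. The main cost is estimating probabilities of order $\alpha^m$. The details are in Appendix A. ∎

## IV. Lower Bounds for NE Learning in AMGs

The bounds in this section hold even for a centralized learner that knows the rewards and selects every joint action. The hard games have rewards that depend only on the state, so they are AMGs. The learner must succeed with probability at least $2/3$ on every game with the given parameters.

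### A. Markov Equilibria

**Theorem IV.1 (Lower bound for Markov NE).** *Let $A\ge3$, $T\ge4$, $S\ge T^2$, $0<\epsilon\le c\sqrt T$ and $N\ge T^3\ln S/\epsilon^2$. Learning a Markov $\epsilon$-NE requires*
$$\exp\Big(\frac{c\,T^3\ln S}{\epsilon^2\ln T}\Big)\quad\text{episodes}.$$

*Proof sketch:* The state consists of about $\ln S/\ln T$ random walks. Each walk has about $n$ *workers*, who are paid according to its final position. A worker can change the bias of each increment by about $1/\sqrt n$.

Two further agents play a zero-sum game that forces one of them to cancel the *anticipated* bias. The walk therefore stays at distance about $\sqrt T$ from the origin, where the workers' payoff has slope about $\sqrt T$. Markov policies cannot accumulate evidence of an unanticipated push. As in signal-jamming models [17], each worker wants to push at every step, although the pushes cancel in equilibrium.

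The total stake of a worker is about $T\cdot\sqrt T/\sqrt n$. This exceeds $\epsilon$ for $n$ up to order $T^3/\epsilon^2$. The profitable directions of pushing encode a hard fixed-point problem, with a constant number of workers per coordinate. The details are in Appendix B. ∎

### B. History-Dependent Equilibria and the Separation

**Proposition IV.2 (Lower bound for all NE).** *Let $A,T\ge2$, $0<\epsilon\le cT$, $S\ge(T/\epsilon)^2$ and $N\ge T^2\ln S/\epsilon^2$. Learning an $\epsilon$-NE requires*
$$\exp\Big(\frac{c\,T^2\ln S}{\epsilon^2\ln(T/\epsilon)}\Big)\quad\text{episodes}.$$

Let $K_{\rm Markov}$ and $K_{\rm hist}$ be the least worst-case numbers of episodes needed for decentralized learning of a Markov $\epsilon$-NE and of an arbitrary $\epsilon$-NE, respectively. Theorems III.4 and IV.1 and Proposition IV.2 give the following.

**Corollary IV.3 (The two exponents).** *Let $A\ge3$, $T\ge4$, $0<\epsilon\le c\sqrt T$, $S\ge\max\{T,T/\epsilon\}^2$ and $N_0\le N\le\exp(T^2\ln S/\epsilon^2)$. Then*
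$$\ln K_{\rm Markov}=\widetilde\Theta\Big(\frac{T^3\ln S}{\epsilon^2}\Big),\qquad \ln K_{\rm hist}=\widetilde\Theta\Big(\frac{T^2\ln S}{\epsilon^2}\Big).$$

## V. Conclusion

In large AMGs with additive aggregation, aggregate feedback suffices for decentralized NE learning under any transition kernel. In the exponent of the sample complexity, the number of agents is replaced by the number that must act strategically. In the range of Corollary IV.3, restricting to Markov policies multiplies this exponent by the horizon, up to logarithmic factors. It remains open to remove these factors and to find the exponents for populations below $N_0$ and for non-additive aggregators.

## References

[1] L. S. Shapley, "Stochastic games," *Proc. Natl. Acad. Sci.*, 1953.

[2] Q. Liu, T. Yu, Y. Bai, and C. Jin, "A sharp analysis of model-based reinforcement learning with self-play," *ICML*, 2021.

[3] A. Rubinstein, "Settling the complexity of computing approximate two-player Nash equilibria," *FOCS*, 2016, arXiv:1606.04550.

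[4] C. Jin, Q. Liu, Y. Wang, and T. Yu, "V-learning: A simple, efficient, decentralized algorithm for multiagent RL," arXiv:2110.14555.

[5] W. Mao, L. Yang, K. Zhang, and T. Başar, "On improving model-free algorithms for decentralized multi-agent reinforcement learning," *ICML*, 2022.

[6] C. Daskalakis, N. Golowich, and K. Zhang, "The complexity of Markov equilibrium in stochastic games," *COLT*, 2023.

[7] S. Huang, Y. Mu, and G. Chen, "Decentralized MARL for coarse correlated equilibrium in aggregative Markov games," arXiv:2603.27575.

[8] S. Huang, Y. Mu, G. Chen, and Q. Jia, "Exploiting aggregate feedback for decentralized equilibrium learning in Markov games," arXiv:2611.22762.

[9] M. Kearns and Y. Mansour, "Efficient Nash computation in large population games with bounded influence," *UAI*, 2002.

[10] Y. Cheng, I. Diakonikolas, and A. Stewart, "Playing anonymous games using simple strategies," *SODA*, 2017.

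[11] M. D'Andrea and B. Light, "Equilibrium in multi-agent reinforcement learning," arXiv:2608.22840.

[12] D. Fudenberg, D. Levine, and W. Pesendorfer, "When are nonanonymous players negligible?" *J. Econ. Theory*, 1998.

[13] N. Al-Najjar and R. Smorodinsky, "Pivotal players and the characterization of influence," *J. Econ. Theory*, 2000.

[14] R. Gradwohl, O. Reingold, A. Yadin, and A. Yehudayoff, "The player's effect," arXiv:0805.0400.

[15] T. Sugaya and A. Wolitzky, "Repeated games with many players," working paper.

[16] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[17] B. Holmström, "Managerial incentive problems: A dynamic perspective," *Rev. Econ. Stud.*, 1999.

[18] M. G. Azar, R. Munos, and H. J. Kappen, "Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model," *Mach. Learn.*, 2013.

[19] Y. Babichenko and A. Rubinstein, "Communication complexity of approximate Nash equilibria," *STOC*, 2017, arXiv:1608.06580.

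[20] A. Ambainis, A. Nayak, A. Ta-Shma, and U. Vazirani, "Dense quantum coding and quantum finite automata," *J. ACM*, 2002.

## Appendix A: Proofs for Section III

### A. Proof of Theorem III.1

We use two general facts.

**A fixed point.** Consider a finite game with payoffs $u_i$ in which each player has a distinguished pure strategy $\circ$. For a mixed profile $x$, let $\tau_i(x)>0$ be continuous, and put
$$G_i(x)=\max_b u_i(b,x_{-i})-u_i(\circ,x_{-i}),\qquad \theta_i(x)=1-\frac{\tau_i(x)}{\max\{\tau_i(x),G_i(x)\}}.$$

Map $x$ to the set of profiles in which each player $i$ uses $\circ$ with probability $1-\theta_i(x)$ and a mixed best response to $x_{-i}$ with probability $\theta_i(x)$. This correspondence has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point. There the regret of player $i$ is
$$(1-\theta_i)G_i\le\tau_i,\qquad\text{with equality if }\theta_i>0. \tag{1}$$

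**An information bound.** Let $\xi_i$ indicate that player $i$ takes the best-response branch. These indicators are independent. Let $Z$ be any jointly distributed random variable with at most $S$ values, and let $P$ be its law. For $\theta_i>0$, let $P_i$ and $Q_i$ be its laws given $\xi_i=1$ and $\xi_i=0$. Then
$$P_i-P=(1-\theta_i)(P_i-Q_i), \tag{2}$$
$$\sum_i\theta_i\,\mathrm{KL}(P_i\|P)\le\sum_iI(\xi_i;Z)\le I(\xi_1,\dots,\xi_N;Z)\le\ln S. \tag{3}$$
The middle inequality in (3) uses independence. Below, $Pf$ denotes the expectation of $f$ under $P$.

**Part (i).** Take as pure strategies the maps from outcome histories to choices. Every policy is a mixture of these. The distinguished strategy always chooses $\circ$, and $\tau_i=\epsilon$. By (1), the fixed point is an $\epsilon$-NE.

Fix $i$ with $\theta_i>0$. Put $R^t=\hat r_i^t(\cdot,\circ)$, and let $P^t,P_i^t,Q_i^t$ refer to $Z=s^t$. The reward at step $t$ is at most $R^t(s^t)$, with equality when $\xi_i=0$. Hence $G_i\le\sum_t(P_i^t-Q_i^t)R^t$. By (1), (2) and Pinsker's inequality,
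$$\epsilon\le\sum_t(P_i^t-P^t)R^t\le\sum_t\sqrt{\mathrm{KL}(P_i^t\|P^t)/2}.$$
Thus $\sum_t\mathrm{KL}(P_i^t\|P^t)\ge2\epsilon^2/T$. Summing (3) over $t$ gives $(2\epsilon^2/T)\sum_i\theta_i\le T\ln S$.

**Part (ii).** We construct $\boldsymbol\pi$ backward in time. Let $W_i^{t+1}\in[0,T]$ be agent $i$'s best-response value against the policies already constructed, with $W_i^{T+1}=0$. Put $\gamma=\epsilon/\sqrt{2T^3}$. At $(t,s)$, let $\boldsymbol\pi^t(\cdot\mid s)$ be a fixed point for
$$u_i(\boldsymbol b)=\hat r_i^t(s,b_i)+\mathbb E[W_i^{t+1}(s^{t+1})\mid s,\boldsymbol b],\qquad \tau_i(x)=\gamma\sqrt{T+\sigma_i^2(x)},$$
where $\sigma_i^2(x)$ is the variance of $W_i^{t+1}(s^{t+1})$ under $x$.

*Sparsity.* Take $Z=s^{t+1}$. If $\theta_i>0$, then (1), (2) and the maximality of $\hat r_i^t(s,\circ)$ give $(P_i-P)W_i^{t+1}\ge\tau_i$. Put $v=\gamma/(2\sqrt{T+\sigma_i^2})$, so that $v\le1/T$. The variational formula for relative entropy and the bound $e^z\le1+z+z^2$ for $|z|\le1$ give
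$$\mathrm{KL}(P_i\|P)\ge v\tau_i-\ln P\,e^{v(W_i^{t+1}-PW_i^{t+1})}\ge v\tau_i-v^2\sigma_i^2\ge\gamma^2/4 .$$
By (3), $\sum_i\theta_i\le4\ln S/\gamma^2=8T^3\ln S/\epsilon^2$.

*Equilibrium gap.* We use a total-variance argument as in [18]. Along a trajectory of $\boldsymbol\pi$, write $W_t=W_i^t(s^t)$, and let $\sigma_t^2$ be the variance above. Put $c_t=W_t-\mathbb E[W_{t+1}\mid s^t]\ge0$. Then
$$\sigma_t^2=\mathbb E[W_{t+1}^2\mid s^t]-(W_t-c_t)^2\le\mathbb E[W_{t+1}^2\mid s^t]-W_t^2+2Tc_t .$$
Since $\mathbb E\sum_tc_t=W_1$, we get $\mathbb E\sum_t\sigma_t^2\le2TW_1-W_1^2\le T^2$.

The gap $W_1-V_i^{\boldsymbol\pi}$ is the expected sum of the stage regrets. By (1) and Cauchy–Schwarz, it is at most
$$\gamma\,\mathbb E\sum_t\sqrt{T+\sigma_t^2}\le\gamma\sqrt{2T^3}=\epsilon.\qquad∎$$

### B. Proof of Lemma III.2

Smoothing by trembles is used in [10], and the one-dimensional search follows [9]. Fix $(t,s)$ and omit it from the notation. Extend the rewards by zero to all integer aggregates.

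**Step 1: Trembles of equal variance.** Let $v_0=(A^2-1)/12$. Mix the point mass at $a$ with the uniform law on $\mathcal A$, giving weight $\delta$ to the latter. The mixture has variance
$$\delta v_0+\delta(1-\delta)\big(a-\tfrac{A-1}2\big)^2\in[\delta v_0,4\delta v_0].$$
So some $\delta\in[\eta/4,\eta]$ gives variance exactly $v=\eta v_0$. Call this mixture $\nu_a$. All its probabilities are at least $\alpha$.

For an integer $z$, let $\Gamma_z$ be the law of a sum of $N$ independent $\nu_0$ variables, shifted by an integer so that its mean lies in $[z,z+1)$.

**Step 2: The mean determines the law.** Let $X$ be an integer constant plus between $N-m-1$ and $N$ independent variables with laws among the $\nu_a$. We claim that if $|\mathbb EX-z|\le5mA$, then the law of $X$ is within $\eta$ of $\Gamma_z$ in total variation.

Let $\phi_a$ be the characteristic function of $\nu_a$ after centering. Two independent draws from $\nu_a$ differ by exactly one with probability at least $\alpha$. Hence $|\phi_a(u)|^2\le1-\alpha(1-\cos u)$. Together with Taylor's theorem and the equality of variances, this gives, for $|u|\le\pi$,
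$$|\phi_a(u)|\le e^{-\alpha u^2/10},\qquad|\phi_a(u)-\phi_0(u)|\le Av|u|^3,\qquad|1-\phi_0(u)|\le A|u| .$$
Replacing one factor at a time, the characteristic functions of $X$ and $\Gamma_z$ differ by at most
$$Ce^{-N\alpha u^2/20}\big(mA|u|+NAv|u|^3\big).$$
By Fourier inversion, their point probabilities differ by at most
$$C\Big(\frac{mA}{N\alpha}+\frac{Av}{N\alpha^2}\Big)\le\frac{C'mA^5}{N\eta}.$$
By Chebyshev's inequality, $\Gamma_z$ has mass at least $1-\eta/2$ on a set of at most $3A\sqrt N$ integers. The total variation distance is therefore at most $\eta/2+3C'mA^6/(\eta\sqrt N)$. This is at most $\eta$ for $N\ge N_0$.

**Step 3: Bisection.** For $\ell\in\{0,\dots,N^2A\}$, put $z_i=\lfloor(\ell+i-1)/N\rfloor$. Let $a_i(\ell)$ be the least maximizer of $\bar r_i(a)=\mathbb E_{d\sim\Gamma_{z_i}}r_i(a,d)$. Define
$$\Phi(\ell)=\sum_i\mathrm{mean}(\nu_{a_i(\ell)})-\ell/N .$$
The agents can evaluate $\Phi(\ell)$ with $A$ counts. We have $\Phi(0)\ge0>\Phi(N^2A)$. Increasing $\ell$ by one changes exactly one $z_i$, so it changes $\Phi$ by at most $A$. Bisection finds $\ell$ with $\Phi(\ell)\ge0>\Phi(\ell+1)$, and then $0\le\Phi(\ell)\le A$.

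Set $\mu_i=\nu_{a_i(\ell)}$ and $\hat r_i(a)=\eta\lfloor\bar r_i(a)/\eta\rfloor$. For $\boldsymbol b\in\mathcal B_m$, the mean of $d_{-i}$ is within $(m+2)A+1\le5mA$ of $z_i$, so Step 2 applies. Replacing the law of $d_{-i}$ by $\Gamma_{z_i}$ costs $\eta$. Rounding costs $\eta$. If $b_i=\circ$, the agent's own tremble costs another $\eta$. ∎

### C. Proof of Lemma III.3

**Step 1: Influences.** Fix an explored pair $(t,s)$. View the outcome law as a vector-valued function $q(\boldsymbol a)$ of the joint action. Let $q=\sum_Uq^{=U}$ be its orthogonal Efron–Stein decomposition under the product measure $\mu$ [16, Ch. 8]. The weights $w_U=\mathbb E\|q^{=U}\|_2^2$ sum to $\mathbb E\|q\|_2^2\le1$.

Given that exactly the agents in $R$ have sign $+1$, the probability that $y_l=y_l'$ is
$$\mathbb E\big\|\mathbb E[q\mid\boldsymbol a_R]\big\|_2^2=\sum_{U\subseteq R}w_U .$$
Hence $\hat I_i$ is an unbiased estimate of the noisy influence
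$$I_i=\sum_{U\ni i}2^{1-|U|}w_U,\qquad\text{and}\qquad\sum_iI_i=\sum_U|U|\,2^{1-|U|}w_U\le1 .$$

Let $\boldsymbol b\in\mathcal B_m$ differ from $\circ$ exactly on $U$, and let $i\in U$. Obtain $\boldsymbol b'$ by replacing $b_i$ with $\circ$. Then
$$q(\boldsymbol b)-q(\boldsymbol b')=\sum_{W\subseteq U,\ i\in W}q^{=W}(\boldsymbol b_W).$$
The mean squared norm of this vector over $\boldsymbol b_U\sim\mu$ is at most $2^mI_i$. Each value of $\boldsymbol b_U$ has probability at least $\alpha^m$. Therefore
$$\|q(\boldsymbol b)-q(\boldsymbol b')\|_1\le\sqrt{Y(2/\alpha)^mI_i}. \tag{4}$$

**Step 2: Estimation at one state.** The $M$ pairs are independent and identically distributed, and $|\mathcal B_m|\le(NA+1)^m$. By Hoeffding's inequality and a union bound, the following hold with probability at least $1-p/(2ST)$.

- For every $i$, $|\hat I_i-I_i|\le\lambda$.
- For every $\boldsymbol b\in\mathcal B_m$ and every $y$, the event "the first actions agree with $\boldsymbol b$ wherever $b_j\neq\circ$, and $y_l=y$" has frequency within $\lambda$ of its probability.

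Members then have $I_i>\lambda$, so there are at most $1/\lambda$ of them. Non-members have $I_i\le3\lambda$, so the right side of (4) is at most $\rho/m$ for them. Replacing all their entries of $\boldsymbol b$ by $\circ$ thus changes $q$ by at most $\rho/2$ in total variation. It does not change $\hat q$.

The remaining conditioning event has probability at least $\alpha^m$. So the empirical conditional law has error at most $Y\lambda/\alpha^m\le\rho/2$. Altogether,
$$\mathrm{TV}\big(q^t(\cdot\mid s,\boldsymbol b),\hat q^t(\cdot\mid s,\boldsymbol b)\big)\le\rho\qquad\text{for all }\boldsymbol b\in\mathcal B_m. \tag{5}$$

**Step 3: Exploration.** Suppose that (5) holds at all explored states before step $t$. Couple the runs of a control under $q$ and $\hat q$. While they agree and are at explored states, they separate with probability at most $\rho$ per step.

The control in step a therefore reaches $(t,s)$ in the true game with probability at least $\beta-T\rho=\beta/2$. By a Chernoff bound, step b aborts with probability at most $e^{-M/2}\le p/(2ST)$. By induction and a union bound, with probability at least $1-p$ there is no abort and (5) holds at every explored state.

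Finally, under $\hat q$, any control reaches a skipped state with probability at most $ST\beta=\eta/2$. To see this, sum over the first skipped state that it visits. The coupling thus fails with probability at most $\eta/2+T\rho\le\eta$. ∎

### D. Proof of Theorem III.4

Work on the event of Lemma III.3. Agents outside $J$ do not affect $\hat q$, so always choosing $\circ$ is optimal for them in the reduced game. The output $\boldsymbol\pi$ is therefore an $\epsilon/2$-NE of the reduced game with all $N$ agents. By Theorem III.1, its sparsity is at most $k$.

Let $\boldsymbol\pi'$ be either $\boldsymbol\pi$ or a unilateral deviation from it in the AMG. In history mode, outcomes contain the aggregates, so $\boldsymbol\pi'$ is also a profile of the reduced game. In Markov mode, the same holds because it suffices to consider Markov deviations.

Among independent events whose probabilities sum to at most $k$, at least $m$ occur with probability at most $k^m/m!\le e^{-m}$. Hence, under either kernel, $\boldsymbol\pi'$ ever selects a vector outside $\mathcal B_m$ with probability at most $e^{-m}$ in history mode and $Te^{-m}$ in Markov mode. Both are at most $\eta$.

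Consider the control that follows $\boldsymbol\pi'$ until it would first leave $\mathcal B_m$, and uses $(\circ,\dots,\circ)$ from that step on. We pass from the true value of $\boldsymbol\pi'$ to its value in the reduced game in four moves:

1. replace $\boldsymbol\pi'$ by the control, at cost $T\eta$;
2. replace $r$ by $\hat r$, at cost $3T\eta$;
3. replace $q$ by $\hat q$, at cost $T\eta$;
4. replace the control by $\boldsymbol\pi'$, at cost $T\eta$.

The total is $6T\eta=\epsilon/4$. So no deviation gains more than $\epsilon/2+2\cdot\epsilon/4=\epsilon$.

It remains to count episodes. Each pair $(t,s)$ uses $O(M/\beta+(M+\ln N)/\lambda)$ of them. In step 3, at most $ST/\lambda$ members each announce $O(STA\ln(1/\eta))$ bits. Including Lemma III.2, the total is
$$(mASTY/\eta)^{O(1)}(2/\alpha)^{3m}\ln(N/p).$$
We have $\ln(2/\alpha)=O(\iota)$ and $S\le e^m$. In Markov mode, also $T\le m$. Substituting $k$ and $Y$ gives both bounds. ∎

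## Appendix B: Proofs for Section IV

Symbols introduced here are local to this appendix. For $x\in\mathbb R^d$, let $\|x\|=\|x\|_2/\sqrt d$.

**Fact B.1 (Rubinstein [3]).** *There are constants $\epsilon_0\in(0,1)$, $c_0>0$ and $L\ge1$ such that, for all large $d$, a randomized algorithm with success probability at least $1/2$ needs $2^{c_0d}$ queries for each of the following tasks.*

*(a) Given payoff queries to a $d$-player two-action game with payoffs in $[0,1]$, find an $\epsilon_0$-NE.*

*(b) Given value queries to a map $f:[-1,1]^d\to[-1,1]^d$ that is $L$-Lipschitz in the Euclidean norm, find $x$ with $\|f(x)-x\|\le\epsilon_0$.*

Part (a) follows from [3, Cor. 1.9]. Part (b) is the query form of the construction in [3, Sec. 3], from which that corollary is derived; see also [19, Sec. 2.1].

### A. Proof of Theorem IV.1

Choose an integer $\kappa$ and a number $\sigma>0$ with
$$\sqrt{2/\kappa}+L/\sqrt\kappa+L\sigma\le\epsilon_0/4 .$$
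Then choose a sufficiently small constant $\delta>0$. Below, $C$ and $O(\cdot)$ may depend on $L$, $\kappa$ and $\sigma$, but not on $\delta$. Put
$$H=\lfloor T/4\rfloor,\quad b=2\Big\lfloor\frac{\ln S}{2\ln T}\Big\rfloor,\quad n=\Big\lfloor\frac{\delta^5T^2H}{\epsilon^2}\Big\rfloor,\quad D=bn,\quad\omega=\frac{\delta}{\sqrt n}.$$
For small enough $c$ in the theorem, $\epsilon\le\delta^3\sqrt H$. Hence $n\ge\lfloor T^2/\delta\rfloor\ge H$.

**Step 1: Block potentials.** Take $f$ as in Fact B.1(b) with $d=D/2$. As in imitation games [19], define $h(x,x')=(x',f(x))$ on $[-1,1]^D$. This map is $L$-Lipschitz. A point $z$ with $\|h(z)-z\|\le\epsilon_0/2$ solves the problem for $f$.

Extend $h$ to $\mathbb R^D$ by clipping its input. Let $g(z)=\mathbb E\,h(z+\sigma G)$, where $G$ is a standard Gaussian vector. Then $g$ is $L$-Lipschitz, takes values in $[-1,1]^D$, and satisfies $\|g(z)-h(z)\|\le L\sigma$. Each $g_j$ depends only on the half of the coordinates that does not contain $j$.

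Split the coordinates into $b$ blocks of size $n$, each inside one half. For a block $B$, put
$$F_B(z)=\sum_{j\in B}\big(z_jg_j(z)-z_j^2/2\big).$$
Let $\nabla_jF_B(z)$ be the largest absolute change in $F_B$ obtained by moving only $z_j$ within $[-1,1]$. We claim that
$$\sum_j\big(\nabla_jF_B(z)\big)^2\le Cn\qquad\text{for all }z\in[-1,1]^D. \tag{6}$$

For $j\in B$ we have $\nabla_jF_B\le4$, and for other $j$ in the same half it is zero. For the opposite half, fix $z$ and let $\varphi(v)=\sum_{l\in B}z_lh_l(v)$. This function is $L\sqrt n$-Lipschitz in $\|\cdot\|_2$. For $|u|\le2$, a Gaussian change of measure and Cauchy–Schwarz give
$$\big(\mathbb E\,\partial_j\varphi(z+u\mathbf e_j+\sigma G)\big)^2\le e^{4/\sigma^2}\,\mathbb E\big(\partial_j\varphi(z+\sigma G)\big)^2 .$$
Integrating the derivative in $u$ and summing over $j$ bounds the contribution of this half by $4e^{4/\sigma^2}L^2n$. This proves (6).

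Put $\zeta_B=\exp(\mathrm i\omega F_B(z))$, where $\mathrm i=\sqrt{-1}$. If the $z_j$ are independent, the Efron–Stein inequality and (6) give $\mathrm{Var}\,F_B\le Cn$. Consequently,
$$\mathbb E|\zeta_B-\mathbb E\zeta_B|^2\le C\delta^2,\qquad|\mathbb E\zeta_B|\ge1/2. \tag{7}$$

**Step 2: The game.** There are three kinds of agents.

- Each coordinate $j$ has $\kappa$ *workers* with actions $\pm1$. Their average is $z_j$.
- Each block has a *corrector*, who selects a cube root of unity $w_B$.
- Each block has an *inspector*, who selects one of three tests.

Surplus actions duplicate these. The construction uses $\kappa D+2b\le N$ agents. The others have no reward and no effect.

The first $2H$ steps form $H$ periods of two steps. A period starts in a state $Z\in\mathbb Z^b$, initially zero. Given the actions, independent signs $X_B$ and $Y_B$ are drawn for all blocks. The mean of $X_B$ is $\frac12\mathrm{Im}(w_B\zeta_B)$. According to the inspector's test, the mean of $Y_B$ is
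$$\tfrac12\mathrm{Im}(w_B\zeta_B),\qquad-\tfrac12\mathrm{Im}(w_B\zeta_B),\qquad\text{or}\qquad\tfrac12\big(\tfrac14-\mathrm{Re}(w_B\zeta_B)\big).$$

The state becomes $(Z+X,Y)$. There the inspector of $B$ receives $(1+Y_B)/2$, and the corrector receives $(1-Y_B)/2$. The state then moves to $Z+X$, whatever the agents do.

After the last period, $Z$ stays fixed. In each of the remaining $T-2H\ge T/2$ steps, every worker of block $B$ receives $(1+\Psi_B)/2$, where
$$\Psi_B=\sin(\delta Z_B/\sqrt H).$$
All other rewards are zero. Each step has at most $(2H+2)^b\le T^b\le S$ states.

Let $\boldsymbol\pi$ be a Markov $\epsilon$-NE. At period $\ell$ and position $Z$, put
$$\psi_B=\mathbb Ew_B\cdot\mathbb E\zeta_B,\qquad\beta_B=\tfrac12\mathrm{Im}\,\psi_B ,$$
with expectations under the mixed actions that $\boldsymbol\pi$ prescribes there. Thus $\beta_B$ is the drift of $Z_B$.

**Step 3: The drift is cancelled.** The triangle of cube roots of unity contains the disc of radius $1/2$. By (7), the corrector can make $\psi_B$ real and at least $1/4$ at every $(\ell,Z)$. All three tests then have nonpositive mean. Since this deviation gains at most $\epsilon$, we have $\mathbb E\sum_\ell Y_B\le2\epsilon$ under $\boldsymbol\pi$.

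The inspector cannot affect the path of $Z$, because $Y$ is erased before the next period and the other policies are Markov. Its deviation to the best test at every $(\ell,Z)$ therefore shows that
$$\mathbb E\sum_\ell\max\big\{|\beta_B|,\ \tfrac12(\tfrac14-\mathrm{Re}\,\psi_B)\big\}\le4\epsilon .$$
In particular,
$$\mathbb E\sum_\ell|\beta_B|\le4\epsilon,\qquad\sum_\ell\Pr[\mathrm{Re}\,\psi_B<1/8]\le64\epsilon. \tag{8}$$

Let $M_B=Z_B-\sum_\ell\beta_B$, evaluated at the end of the walk. Under $\boldsymbol\pi$, this is a sum of $H$ bounded martingale differences. So $\mathbb EM_B=0$ and $\mathbb EM_B^4\le CH^2$. Write
$$\Psi_B=\delta M_B/\sqrt H+R_B .$$
We use $|\sin x-x|\le x^2$ and $|\sin x-\sin y|^2\le2|x-y|$. With (8) and $\epsilon\le\delta^3\sqrt H$, these give
$$\mathbb ER_B^2\le C\delta^4+C\delta\epsilon/\sqrt H\le C'\delta^4. \tag{9}$$

**Step 4: A deviation for each worker.** Fix a worker $i$ at coordinate $j\in B$. At $(\ell,Z)$, let $\mathrm{reg}_i\in[0,4]$ be the largest increase in $\mathbb EF_B$ that it can obtain by switching to a pure action. Also put
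$$e_j=\mathbb E\sum_{B'}\big(\nabla_jF_{B'}(z)\big)^2 .$$
Call $(\ell,Z)$ *good for $i$* if $e_j\le1/\delta$ and $\mathrm{Re}\,\psi_B\ge1/8$. Consider the deviation that plays a maximizing action at good pairs and follows $\pi_i$ elsewhere. Write $\mathbb E'$ for expectations under it.

At a good pair, couple the two joint actions so that they differ only for worker $i$. Let $\Delta_{B'}$ be the resulting change in $F_{B'}$.

*Effect on the drift.* Since $|\Delta_B|\le4$ and $\omega\le\delta$, (7) gives
$$\mathbb E\big[\zeta_B(e^{\mathrm i\omega\Delta_B}-1)\big]=\mathrm i\omega\,\mathbb E\zeta_B\,\mathbb E\Delta_B+O(\omega\delta).$$
The drift of $Z_B$ thus increases by
$$\tfrac\omega2\,\mathrm{Re}\,\psi_B\cdot\mathrm{reg}_i+O(\omega\delta)\ \ge\ \omega\big(\mathrm{reg}_i/16-C\delta\big). \tag{10}$$

*Effect on the law of the path.* Given the coupled actions, the increments $X_{B'}$ are independent signs with means in $[-\frac12,\frac12]$. The deviation moves these means by at most $\omega|\Delta_{B'}|/2$. The conditional $\chi^2$-divergence is therefore at most
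$$\exp\Big(\frac{\omega^2}{3}\sum_{B'}\Delta_{B'}^2\Big)-1 .$$
By Cauchy–Schwarz within each block and the Lipschitz property of $g$, we have $\sum_{B'}\Delta_{B'}^2\le16+4L^2n$. So the exponent is at most one. Joint convexity of $\chi^2$ now bounds the divergence between the two laws of $X$ by $\omega^2e_j\le\delta/n$.

Over $H$ periods, the divergence of the deviating path law from the equilibrium path law is at most $(1+\delta/n)^H-1\le2\delta H/n$. By Cauchy–Schwarz, every function $U$ of the path of $Z$ satisfies
$$|\mathbb E'U-\mathbb EU|\le\sqrt{2\delta H/n}\,\sqrt{\mathbb EU^2}. \tag{11}$$

*The gain.* Put $U_i=\frac1H\sum_\ell\mathrm{reg}_i\,\mathbf 1\{\text{good for }i\}$. By (10),
$$\mathbb E'M_B\ge\omega H\big(\mathbb E'U_i/16-C\delta\big).$$
Apply (11) to $R_B$, using (9), and to $U_i$, using $n\ge H$. This gives
$$\mathbb E'\Psi_B-\mathbb E\Psi_B\ \ge\ \delta^2\sqrt{H/n}\,\big(\mathbb EU_i/16-C\sqrt\delta\big).$$
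The left side is at most $4\epsilon/T$, because $\boldsymbol\pi$ is an $\epsilon$-NE. By the choice of $n$, $\delta^2\sqrt{H/n}\ge\epsilon/(T\sqrt\delta)$. Hence $\mathbb EU_i\le C\sqrt\delta$.

By (6), the average of $e_j$ over $j$ is at most $C$. So at each $(\ell,Z)$, at most a fraction $C\delta$ of the workers have $e_j>1/\delta$. By (8), the other condition for goodness fails in an expected fraction at most $64\epsilon/H\le64\delta^3$ of the periods. Averaging over workers and periods, we find a pair $(\ell,Z)$ at which
$$\frac1{\kappa D}\sum_i\mathrm{reg}_i\le C\sqrt\delta. \tag{12}$$

**Step 5: Recovering a fixed point.** At this pair, put $\bar z=\mathbb Ez$ and $\gamma=\mathbb Eg(z)-\bar z$. Fix $j$, and let $a'\in\{\pm1\}$ have the sign of $\gamma_j$. If a worker at $j$ switches from $a_i$ to $a'$, its block potential changes by
$$\frac{a'-a_i}{\kappa}\,(g_j(z)-z_j)-\frac{(a'-a_i)^2}{2\kappa^2}.$$
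Sum over the $\kappa$ workers at $j$. Since $g_j(z)$ and $z_j$ are independent,
$$\sum_{i\text{ at }j}\mathrm{reg}_i\ge(a'-\bar z_j)\gamma_j+\mathrm{Var}\,z_j-\frac2\kappa\ge\gamma_j^2-\frac2\kappa .$$
The last inequality uses $\mathbb Eg_j(z)\in[-1,1]$. By (12), $\|\gamma\|^2\le2/\kappa+C\sqrt\delta$. Also $\mathbb E\|z-\bar z\|\le1/\sqrt\kappa$. For small $\delta$, it follows that
$$\|h(\bar z)-\bar z\|\le L\sigma+L/\sqrt\kappa+\|\gamma\|\le\epsilon_0/2 .$$

**Step 6: Counting queries.** Suppose that a learner uses $K$ episodes. Each transition needs the value of $g$ at no more than one point. Replacing that value by an average of $Q$ independent samples of $h(z+\sigma G)$ changes the transition law by at most $D/\sqrt Q$ in total variation.

With $Q=(6KTD)^2$, the simulated learner succeeds with probability at least $2/3-1/6=1/2$. We then test the at most $ST$ candidates $\bar z$, with one query each. By Fact B.1(b),
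$$36K^3T^3D^2+ST\ge2^{c_0D/2}.$$
We have $\ln(ST)\le(b+3)\ln T$ and $D\ge b\lfloor T^2/\delta\rfloor$. For small $\delta$, the factors $S$, $T$ and $D$ on the left are therefore negligible in the exponent. Hence
$$\ln K=\Omega(D)=\Omega\Big(\frac{T^3\ln S}{\epsilon^2\ln T}\Big).\qquad∎$$

### B. Proof of Proposition IV.2

We store a payoff vector in the state by a random access code [20]. Let $n$ be the largest power of two with $\sqrt n\le\epsilon_0T/(4\epsilon)$. For small $c$, this $n$ is large. Put $b=\lfloor\ln S/\ln(2n)\rfloor\ge1$.

Let $h_1,\dots,h_n$ be the rows of a Hadamard matrix. Every $u\in[0,1]^n$ satisfies
$$u=\sum_l\frac{\langle u,h_l\rangle}{n}h_l,\qquad\sum_l\frac{|\langle u,h_l\rangle|}{n}\le\|u\|_2\le\sqrt n .$$
So $u/\sqrt n$ is the mean of a distribution on the $2n$ vectors $\pm h_l$.

Take a two-action game with $d=bn\le N$ players and payoffs $u_i(\boldsymbol a)$. At step 1, encode each block of $n$ payoffs in this way. The next state is a vector $w\in\{\pm1\}^d$ with mean $u(\boldsymbol a)/\sqrt n$, and it takes at most $(2n)^b\le S$ values. It then stays fixed, and agent $i\le d$ receives $(1+w_i)/2$ at each later step. Surplus actions and agents are treated as before.

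The value of agent $i$ is $\frac{T-1}2\big(1+\mathbb Eu_i(\boldsymbol a)/\sqrt n\big)$. So the first-step mixed actions of any $\epsilon$-NE form an equilibrium of the original game with error at most $2\epsilon\sqrt n/(T-1)\le\epsilon_0$.

One episode can be simulated with at most $d$ payoff queries. Fact B.1(a) gives
$$\ln K=\Omega(bn)=\Omega\Big(\frac{T^2\ln S}{\epsilon^2\ln(T/\epsilon)}\Big).\qquad∎$$
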